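# The complexity of near-optimal adaptive search on causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data usually determine a causal DAG only up to its Markov equivalence class, and the remaining edges have to be oriented by costly interventions. Known adaptive algorithms for general classes are guaranteed to come only within a logarithmic or polylogarithmic factor of the best achievable worst-case cost. We determine how hard it is to come within a factor $1+\varepsilon$, for deterministic search with atomic interventions. When the vertex costs are within a constant ratio of each other, we give a $(1+\varepsilon)$-approximate algorithm that runs in time $n^{O(\log n)}$ on every equivalence class. Under the Exponential Time Hypothesis, this running time is optimal up to the constant in the exponent, even for unit costs. For unrestricted costs, we show that some fixed approximation factor is NP-hard to achieve.

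## 1 Introduction

An experimenter who knows the essential graph of a causal DAG can recover the DAG by intervening on one variable at a time, choosing each target in light of the earlier outcomes. Many rules for choosing targets have been proposed [HG08, HB14, SKDV15, SMG+20, CSB22, CS23]. The strongest guarantees compare the cost of search with the cost of *verifying* a correct guess. With unit costs, $O(\log n)$ times the verification number suffices [CSB22]. With vertex costs, Choo and Shiragur [CS23] showed that verifying the true DAG can be $\Omega(n)$ times cheaper than finding it. They proposed the benchmark $\overline\nu^{\max}$, the largest verification cost in the class, and achieved cost $O(\log^2 n\cdot\overline\nu^{\max})$.

**Problem setup.** The benchmark $\overline\nu^{\max}$ stands in for the cost of the best algorithm that knows only the class. We study that quantity directly:
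$$\mathrm{OPT}=\min_{A}\ \max_{D\in[G^*]}\ \mathrm{cost}(A,D).$$
Here $[G^*]$ is the equivalence class of the true DAG, and $A$ ranges over deterministic adaptive algorithms that use atomic interventions and unlimited computation. On a unit-cost path, $\overline\nu^{\max}=1$ and $\mathrm{OPT}=\lfloor\log_2 n\rfloor$. So a comparison with verification cannot show that an algorithm is close to optimal.

**Contributions.**

1. For costs of bounded ratio, we achieve cost $(1+\varepsilon)\mathrm{OPT}$ in time $n^{O(\log n)}$ on every essential graph. The time is polynomial if the clique number is also bounded.
2. We prove a matching $n^{\Omega(\log n)}$ lower bound under the Exponential Time Hypothesis (ETH), for unit costs.
3. For general costs, we prove that achieving some fixed factor greater than one is NP-hard.

**Outline of paper.** Section 2 fixes notation and reviews earlier work. Section 3 states the theorems, and Section 4 presents the algorithms and main lemmas. Appendix A lists the known results we use, and Appendix B contains all proofs.

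## 2 Preliminaries

### 2.1 Graph preliminaries

The chain components of an essential graph are chordal and can be oriented independently. We therefore work with a connected chordal graph $G$ on $n$ vertices. An *orientation* always means an acyclic orientation without v-structures, so every parent set $\mathrm{Pa}(v)$ is a clique. The set $\mathrm{Des}(v)$ of descendants includes $v$.

We identify a vertex set with the subgraph it induces, and write $N(U)$ for the set of neighbors of $U$ outside $U$. Let $\omega(G)$ be the clique number, and define
$$\mu(G)=|V(G)|-\#\{\text{maximal cliques of }G\}.$$

A *clique tree* is a tree on the maximal cliques in which the cliques containing any given vertex form a subtree. The *separator* of a tree edge is the intersection of its ends. A *centroid* of a node-weighted tree is a node whose removal leaves subtrees of at most half the total weight. Weights are uniform unless specified. A vertex set is *convex* if it contains every induced path between two of its vertices.

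### 2.2 Interventions and the minimax cost

Intervening on $v$ costs $w(v)>0$ and reveals $\mathrm{Pa}(v)$. After interventions on a set $Q$, we call the chain components of the interventional essential graph simply *components*. The search is complete when all components are singletons. We assume that no vertex is intervened on twice.

For a connected chordal graph $C$ with costs, $\mathrm{OPT}(C)$ denotes the minimax cost of identifying its orientation. Running times omit factors polynomial in the bit length of the costs.

### 2.3 Related work in causal graph discovery

Hauser and Bühlmann [HB14] minimize the worst-case number of interventions when their size is unbounded. For atomic interventions they optimize a single step, and note that this need not minimize the total. Shanmugam et al. [SKDV15] bound the worst case in terms of graph parameters. Squires et al. [SMG+20] obtain a logarithmic competitive ratio on a subclass of chordal graphs. To our knowledge, the best published approximations of $\mathrm{OPT}$ on general graphs are the factors $O(\log n)$ and $O(\log^2 n)$ implied by [CSB22] and [CS23].

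On a tree, the problem is to locate the source by vertex queries. With unit costs this is solvable in linear time [Sch89]. With general costs, Dereniowski et al. [DKUZ17] give an approximation scheme running in time $n^{O(\log n/\varepsilon^2)}$.

Several of our tools have precedents.

- Blocks (Section 4.1) extend the residuals of [SMG+20] and the patching argument used in [CS23]. The parameter $\mu$ appears in the lower bound of [PSS22].
- Inserting extra queries to keep the boundary of a subproblem small is an idea from average-case search on trees [AMO17, BK22].
- Splitting $N$ variables into groups of size $\sqrt N$ is a familiar source of quasi-polynomial lower bounds [AIM14].
- Solving satisfiability with a procedure that chooses between two formulas is due to Selman [Sel79].

## 3 Results

**Theorem 1.** *Let $0<\varepsilon\le1$, and suppose that all costs lie in $[1,\rho]$. There is a deterministic adaptive algorithm that, given any essential graph, recovers the true DAG with atomic interventions of total cost at most $(1+\varepsilon)\mathrm{OPT}$. It runs in time $n^{O((\rho/\varepsilon)^3\log n)}$. If the chain components have clique number at most $\omega$, the same guarantee is achievable in time $(n2^\omega)^{O(\rho\omega/\varepsilon)}$.*

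The logarithm in the exponent is necessary.

**Theorem 2.** *There is an $\varepsilon>0$ such that, assuming ETH, no deterministic algorithm running in time $n^{o(\log n)}$ always recovers the DAG with at most $(1+\varepsilon)\mathrm{OPT}$ unit-cost atomic interventions.*

Some restriction on the costs is necessary as well.

**Theorem 3.** *There is an $\varepsilon>0$ such that, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always recovers a weighted causal DAG at cost at most $(1+\varepsilon)\mathrm{OPT}$. This holds even with two distinct costs whose ratio is polynomially bounded. A quasi-polynomial-time algorithm with this guarantee would place NP in quasi-polynomial time.*

Both lower bounds also hold for estimating the number $\mathrm{OPT}$ within a factor $1+\varepsilon$.

**What does this say about the earlier benchmark?** The value $\overline\nu^{\max}$ depends only on the class. The best competitive ratio attainable against it on a given class is therefore $\mathrm{OPT}/\overline\nu^{\max}$, and Theorem 1 attains this ratio up to $1+\varepsilon$ on each class. The theorem also covers the atomic objective $\alpha\, w(\mathcal I)+\beta|\mathcal I|$ of [CS23] for $\beta>0$, with $\rho\le1+\alpha\max_v w(v)/\beta$.

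**Are general graphs harder than trees?** Trees admit an exact linear-time algorithm for unit costs and a quasi-polynomial scheme for all costs. Under their respective assumptions, Theorems 2 and 3 show that neither fact extends to chordal graphs.

## 4 Techniques

### 4.1 Lower bounding the benchmark

A *block* of an orientation is a connected vertex set whose members all have the same parents outside it. We call these the parents of the block.

**Lemma 4.** *Let $C_1,\dots,C_j$ be disjoint blocks of an orientation $D$ of $G$.*

1. *Replacing each $D[C_i]$ by any orientation of $C_i$ gives an orientation of $G$.*
2. *After interventions on $Q$, the components are the vertices of $Q$ and the maximal blocks avoiding $Q$.*
3. *If the $C_i$ avoid $Q$, an algorithm that has intervened on $Q$ can be forced to pay a further $\sum_i\mathrm{OPT}(C_i)$. In particular, $\sum_i\mathrm{OPT}(C_i)\le\mathrm{OPT}(G)$.*
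4. $\sum_i\mu(C_i)\le\mu(G)$.

Since components can be solved one at a time, it follows that for $|C|\ge2$,
$$\mathrm{OPT}(C)=\min_{v\in C}\ \max_{P}\Big\{w(v)+\sum_{C'}\mathrm{OPT}(C')\Big\}.\tag{1}$$
Here $P$ ranges over the possibly empty cliques of neighbors of $v$ in $C$, and $C'$ ranges over the components left by the answer $P$.

**Lemma 5.** *A clique $K$ satisfies $\mathrm{OPT}(K)\ge w(K)-\max_{v\in K}w(v)$. If all costs are at least $1$, then $\mathrm{OPT}(G)\ge\mu(G)\ge\omega(G)-1$.*

### 4.2 Removing large cliques

Recurrence (1) has exponentially many answers $P$ and exponentially many states $C$. We first control the answers by making all cliques small. Fix an integer $d\ge1$, and let $H$ be a component with $\omega(H)\ge12d$.

> **Algorithm 1: one stage on $H$.**
>
> 1. Fix a clique tree of $H$ and a maximum clique. Let $X$ be the union of the cliques reachable from it along edges whose separators have size at least $\omega(H)-d$.
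> 2. While some component $C\subseteq V(H)$ has $\mu(C)>\mu(H)-d$:
>    - Let $S$ be the set of parents of $C$ in $H$. Put $W=C\cup S$ and $J=H[W\cap X]$.
>    - Let $\mathcal S$ be the family of minimal separators of $H$ that contain $S$ and have fewer than $d$ vertices.
>    - Let $K$ be a centroid of a clique tree of $J$. Every other maximal clique of $J$ meets exactly one connected component $U$ of $J-K$. Say that $v\in K$ *misses* that clique if $v\notin N(U)$.
>    - Intervene on a vertex $v\in K\setminus S$ that lies in at most a quarter of the sets in $\mathcal S$ and misses at most a quarter of the other maximal cliques.

**Lemma 6.** *For costs in $[1,\rho]$, Algorithm 1 is well defined and runs in polynomial time. Whatever the true orientation, if it intervenes on $Q$ and leaves components $C_1,\dots,C_j$ in $H$, then*
$$w(Q)+\sum_i\mathrm{OPT}(C_i)\le\mathrm{OPT}(H)+\rho(3\log_2 n+5).$$

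A stage may use many interventions, but it loses only $O(\rho\log n)$ against optimal play. Each intervention that does not end the stage shrinks either $\mathcal S$ or the family of other maximal cliques by a constant factor. Once a family is empty, the remaining interventions of that kind all lie in a single clique that is a block. By Lemma 5, an optimal algorithm can be forced to pay for nearly all of that clique.

### 4.3 Searching graphs with small cliques

**Lemma 7.** *Suppose that $\omega(G)\le\omega$, that costs lie in $[1,\rho]$, and that $0<\delta\le1$. A strategy of cost at most $(1+\delta)\mathrm{OPT}(G)$ can be computed in time $(n2^\omega)^{O(\rho\omega/\delta)}$.*

A *hole* of a component is an intervened vertex whose last parent lies in that component. A component with few holes has a short description. An intervention creates at most one hole, while intervening on a centroid clique roughly halves the number of holes per component. We may therefore restrict (1) to components with few holes.

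### 4.4 Hardness of near-optimal search

Both reductions pass through the following object.

**Definition 8.** Let $\ell$ and $1/\lambda$ be positive integers, and put $t=6\ell$. A *selection instance* consists of a set of *certificates*, each of type $0$ or $1$, and $M\ge9t/\lambda$ *branches*.

Each branch has a side $0$ and a side $1$, and each side has a list of *leaves*. A leaf is either *ordinary*, with cost $\lambda$, or *special*, with cost $1$. Each side has at least $3t/\lambda$ ordinary leaves. Each leaf accepts some certificates and rejects the rest. An ordinary leaf on side $\sigma$ accepts only certificates of type $\sigma$.

- Call $\sigma\in\{0,1\}$ *safe* if the following holds. Whenever at most one leaf is chosen from each branch, each special or on side $\sigma$, some certificate is accepted by all the chosen leaves.
- Call $\sigma$ *blocked* if the following holds. After any $6t/\lambda$ branches are discarded, one can designate a leaf on each side of each remaining branch so that, for every certificate of type $\sigma$, there are at least $3t$ branches in which both designated leaves have cost $1$ and reject it.

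**Lemma 9.** *Consider selection instances with $\lambda M=O(\ell)$ and with $2^{O(\ell)}$ leaves and certificates. In time $2^{O(\ell)}$ one can construct a connected chordal graph $G$ with costs in $\{\lambda,1\}$, and a number $\Lambda=O(\ell)$, with the following properties.*

1. *If some $\sigma$ is safe, then $\mathrm{OPT}(G)\le\Lambda-\ell+1$.*
2. *If a deterministic algorithm has worst-case cost below $\Lambda-4$ on $G$, then running it once against a fixed polynomial-time adversary reveals a $\sigma$ that is not blocked.*

In each branch of $G$, the algorithm picks a side and the adversary picks a leaf. The chosen leaves can hide an expensive binary search. The algorithm can expose this search early by intervening on a vertex set that encodes a certificate accepted by all of them. Until the search is exposed, each new intervention in a central clique wastes one unit of cost.

## 5 Conclusion and future directions

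For costs of bounded ratio and small fixed $\varepsilon$, near-optimal adaptive search takes time $n^{\Theta(\log n)}$ under ETH. For general costs it is NP-hard. These results assume causal sufficiency, faithfulness and exact outcomes, and Theorem 1 is not meant as a practical algorithm. Three questions remain.

1. Do analogous results hold for interventions on several vertices at once?
2. Do they hold for the expected cost of randomized algorithms on a DAG fixed in advance?
3. Theorem 1 searches near-optimally without computing $\mathrm{OPT}$. Can that number be estimated in the same time when cliques are large?

## Appendix A. Additional known results

**Fact 10** [HB12, HB14]. After atomic interventions, the components are chordal and computable in polynomial time. Each intervened vertex is a singleton component. All vertices of a component have the same parents outside it. Any ordering of any clique of a chordal graph begins a topological ordering of some orientation.

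**Fact 11** (standard; see [BP93]). A connected chordal graph has at most $n$ maximal cliques and a clique tree computable in polynomial time. Its minimal separators, meaning the inclusion-minimal sets separating some pair of vertices, are exactly the separators of the tree edges. If $U$ is connected and $N(U)$ is a clique, then some vertex of $U$ is adjacent to all of $N(U)$.

**Fact 12** [FJ86]. A chordal graph can be built from any of its convex sets by adding vertices one at a time, each with a clique as its neighborhood when it is added.

**Fact 13** [RS97, DS14]. There are a constant $c_0>0$ and a polynomial-time map from 3-CNF formulas of length $N$ to a set system and an integer $k$, with the following property. If the formula is satisfiable, then $k$ sets cover the universe. Otherwise, every cover has more than $c_0k\log_2N$ sets.

ETH [IP01] implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

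## Appendix B. Deferred proofs

### B.1 Lower bounding the benchmark

The parents of a vertex $u$ form a clique. If there are any, there is a *last parent* $p$, and
$$\mathrm{Pa}(u)\subseteq\mathrm{Pa}(p)\cup\{p\}.\tag{2}$$

**Lemma 14.** *The proper ancestors of $u$ are the vertices reached by repeatedly passing to the last parent. Moreover, $\mathrm{Des}(v)$ is the connected component of $G-\mathrm{Pa}(v)$ that contains $v$.*

*Proof.* The first statement follows from (2) by induction. The set $\mathrm{Des}(v)$ is connected and avoids $\mathrm{Pa}(v)$. Any neighbor $z$ outside it is a parent of some $u\in\mathrm{Des}(v)$. Applying (2) along the last-parent chain from $u$ to $v$ gives $z\in\mathrm{Pa}(v)$. ∎

**Proof of Lemma 4.** (1) Reorient one block $C$ with parent set $S$. Parent sets outside $C$ do not change, and each parent set inside is the union of $S$ and a clique of $C$. So no v-structure appears. A directed cycle would have to enter $C$ from $S$. Shortcutting each visit to $C$ directly to its last vertex would then give a cycle in $D$. All the $C_i$ remain blocks, so we can repeat.

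(2) By Fact 10, every component outside $Q$ is a block avoiding $Q$. Conversely, by (1) and Fact 10, every edge in a block avoiding $Q$ can be reversed without changing the outcomes. Such a block therefore lies in one component.

(3) The adversary keeps $D$ on all edges not inside a block, and plays an optimal adversary separately in each block. By (1), its answers are consistent with some orientation.

(4) Each maximal clique equals $\mathrm{Pa}(u)\cup\{u\}$ for exactly one $u$, namely its last vertex. So $\mu$ counts the vertices $u$ for which this clique is not maximal. If $u$ is counted in $C_i$, some vertex of $C_i$ extends its clique there. That vertex is also adjacent to all parents of $C_i$, so $u$ is counted in $G$. ∎

**Proof of Lemma 5.** In a clique, the adversary places each intervened vertex after all the unintervened ones. This forces interventions on all vertices but one.

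Next, root a clique tree at a maximum clique, list the cliques from the root downward, and order the vertices by first appearance. The new vertices of each clique form a nonempty block $R_i$ that is a clique. By Lemma 4, $\mathrm{OPT}(G)\ge\sum_i(|R_i|-1)=\mu(G)$. The root alone contributes $\omega(G)-1$. ∎

### B.2 Removing large cliques

**Proof of Lemma 6.** We work inside $H$ with its true orientation. Write $\omega=\omega(H)$ and $s=\omega-d$.

Call a component $C$ *main* if $\mu(C)>\mu(H)-d$. Since $\mu(H)\ge2d$, Lemma 4(4) shows that there is at most one main component at a time, and that each lies inside the previous one. So $S$ grows and $W$ shrinks as the stage proceeds.

*Step 1: invariants.* The clique tree gives two properties of $X$.

- (X1) Deleting fewer than $s$ vertices leaves $H[X]$ connected.
- (X2) A vertex outside $X$ has fewer than $s$ neighbors in $X$. Indeed, these neighbors lie in the separator of an edge leaving the subtree that defines $X$.

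The set $W$ is convex. Otherwise some induced path has its ends in $W$ and a nonempty interior outside $W$. The ends are nonadjacent, so they lie in $C$. Both end edges then point toward the interior, which forces a v-structure on the path. Since shortest paths are induced, convexity shows that $J$ also satisfies (X1).

We claim that
$$|S|<d\quad\text{and}\quad\omega(J)>s.\tag{3}$$
Build $H$ from $W$ as in Fact 12. Adding a vertex raises $\mu$ by one if its neighborhood was a maximal clique, and otherwise leaves $\mu$ unchanged. Hence $\mu(H)\ge\mu(W)=\mu(C)+|S|$, which gives $|S|<d$.

Suppose an addition raises the clique number of the part inside $X$ from some $j\ge s$ to $j+1$. The new vertex is adjacent to a maximum clique of that part. By (X2), this clique is maximal in the whole current graph, so $\mu$ rises. If $\omega(J)\le s$, this happens at least $d$ times, contradicting $\mu(C)>\mu(H)-d$. This proves (3).

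*Step 2: a suitable vertex exists.* Let $r$ be the number of maximal cliques of $J$, and take neighborhoods in $J$. For a connected component $U$ of $J-K$, Fact 11 and the maximality of $K$ give $N(U)\ne K$. Thus $N(U)$ separates $J$, and $s\le|N(U)|<|K|\le\omega$. If $r=1$, then $|K|>s$ by (3).

In either case there are more than $10d$ candidates in $K\setminus S$. At most $d$ of them miss any given clique, and at most $d$ lie in any given member of $\mathcal S$. By Markov's inequality, each of the two requirements excludes at most $2/5$ of the candidates. So $v$ exists. It lies in $C$ and has not been intervened on, so the stage ends within $n$ polynomial-time iterations.

*Step 3: progress.* Neither $r$ nor $|\mathcal S|$ ever increases. Consider an intervention on $v$ after which there is still a main component, and mark the new quantities with primes. Call it *upper* if $v\in S'$, and *lower* if $v\notin W'$. An upper intervention gives $|\mathcal S'|\le|\mathcal S|/4$. We show that a lower intervention gives
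$$r'-1\le\tfrac34(r-1).\tag{4}$$

Extending each maximal clique of $J'$ to a maximal clique of $J$ is injective, however the extensions are chosen. If $J'$ meets no connected component $U$ of $J-K$ with $v\in N(U)$, each extension can be taken to be $K$ or a missed clique. Then $r'\le1+(r-1)/4$.

Otherwise $J'$ meets such a connected component $U_0$. It then meets no other such connected component, and it avoids $K\setminus N(U_0)$. For otherwise an induced path through $v$ would join two vertices of the convex set $W'$. By Fact 11, each extension can now be taken to meet $U_0$ or to be missed. Since $K$ is a centroid, $r'\le r/2+(r-1)/4$. Both cases give (4).

Call an intervention *exceptional* if it is the last of the stage, or is upper while $\mathcal S\ne\emptyset$, or is lower while $r>1$. The number of exceptional interventions is at most
$$1+\lceil\log_4n\rceil+\lceil\log_{4/3}n\rceil\le3\log_2n+3.$$

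*Step 4: the other interventions lie in two blocks.* From now on, primes refer to the last main component $C'$. Let $c'$ be its source, so that $\mathrm{Pa}(c')=S'$. We construct disjoint cliques $Y_1$ and $Y_2$ that contain all non-exceptional interventions. Each will be either empty, or a block that is a union of final components.

If $\mathcal S$ is never empty, put $Y_1=\emptyset$. Otherwise take $C$ and $S$ from the first iteration with $\mathcal S=\emptyset$, and put $Y_1=S'\setminus S$. This set contains all non-exceptional upper interventions.

Suppose some $z\in C\setminus S'$ is not a descendant of $c'$. By Lemma 14, $S'$ contains a minimal set separating $z$ from $c'$. That set has fewer than $d$ vertices and contains their common neighbors $S$, contradicting $\mathcal S=\emptyset$. Hence $Y_1=C\setminus\mathrm{Des}(c')$. It follows that $Y_1$, if nonempty, is a block with parents $S$.

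A final component meeting $Y_1$ lies in $C$ and avoids $C'$. A directed path from $c'$ could enter it only through one of its parents, which would make all its vertices descendants of $c'$. So it contains no descendant of $c'$, and it lies in $Y_1$.

If $r$ is never $1$, put $Y_2=\emptyset$. Otherwise take $C$ and $W$ from the first iteration with $r=1$, so that $K=W\cap X$ is a clique. Put $K'=W'\cap X$ and $Y_2=K\setminus K'$. This set lies in $C$, avoids $W'\supseteq Y_1$, and contains all non-exceptional lower interventions.

By (3), $|K'|>s$ and $K'$ meets $C'$. By (X2), every vertex of $W\setminus K'$ adjacent to all of $K'$ lies in $Y_2$. A vertex $y\in Y_2$ is not a parent of $C'$, so it is a child of every vertex of $K'\cap C'$. By acyclicity it is a child of all of $K'$. Any other parent of $y$ lies in $W$ and is adjacent to all of $K'$, so it lies in $Y_2$. Thus $Y_2$, if nonempty, is a block with parents $K'$.

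A final component meeting $Y_2$ lies in $C$ and avoids $C'$. Its parents include $K'\cap C'$, so it also avoids $S'$. Its parents therefore include all of $K'$, and it lies in $Y_2$.

*Step 5: accounting.* By Lemmas 4 and 5,
$$\mathrm{OPT}(H)\ge w(Y_1)+w(Y_2)-2\rho+\sum_{C_i\not\subseteq Y_1\cup Y_2}\mathrm{OPT}(C_i).$$
Singleton components have value zero. The other components avoid $Q$ and satisfy $\mathrm{OPT}(C_i)\le w(C_i)$. So $w(Y_1)+w(Y_2)$ pays for both the interventions and the final components inside $Y_1\cup Y_2$. The remaining interventions are exceptional and cost at most $\rho(3\log_2n+3)$ in total. ∎

### B.3 The approximation scheme

**Proof of Lemma 7.** Fix an orientation and an intervened set $Q$. Let $C$ be a component outside $Q$, with source $c$ and parent set $S$. We first show that
$$C=\{u\in\mathrm{Des}(c):S\subseteq N(u)\}\setminus\bigcup_{v\text{ a hole of }C}\mathrm{Des}(v).\tag{5}$$

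No directed path leaves a block and returns to it, so $C$ is contained in the right-hand side. Suppose $u$ belongs to the right-hand side but not to $C$. Follow the last-parent chain downward from $c$ to $u$, and let $u'$ be its first vertex outside $C$. Then $u'\notin Q$, since otherwise $u'$ would be a hole. By (2), $\mathrm{Pa}(u')\subseteq S\cup C$. Also $S\subseteq\mathrm{Pa}(u)$, and applying (2) up the chain gives $S\subseteq\mathrm{Pa}(u')$. So $C\cup\{u'\}$ is a block avoiding $Q$, contradicting Lemma 4(2).

By (5) and Lemma 14, a component with $h$ holes is determined by $h+1$ pairs, each consisting of a vertex and its parent set. There are at most $n^22^\omega$ pairs of a vertex and a clique.

Put $m=\omega+\lceil\rho\omega/\delta\rceil$. Let $\mathcal H$ contain all singletons, and all connected sets described in this way by at most $2m+\omega+1$ pairs. Define $F$ to be zero on singletons, infinite outside $\mathcal H$, and otherwise given by recurrence (1) with $F$ in place of $\mathrm{OPT}$. Dynamic programming computes $F$, and a strategy of cost at most $F(G)$, in the stated time.

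Put $\theta=m+\omega$ and $x_+=\max\{x,0\}$. We prove by induction on $|C|$ that every component $C$ with $h\le2m$ holes satisfies
$$F(C)\le(1+\delta)\mathrm{OPT}(C)+\delta(h-\theta)_+.\tag{6}$$
The case $C=V(G)$, $h=0$ gives the lemma. Singletons are immediate.

Every sequence of answers inside $C$ is realized by reorienting $C$. Reorienting does not change the holes of $C$. Indeed, the last parent of $v\in Q$ lies outside $C$ exactly when some $p\in\mathrm{Pa}(v)\setminus C$ satisfies $\mathrm{Pa}(v)\subseteq\mathrm{Pa}(p)\cup\{p\}$, and these parent sets do not change.

*Case $h<2m$.* Choose an optimal $v$ in (1). For any answer, the resulting components have hole counts with $\sum_i h_i\le h+1$. Hence $\sum_i(h_i-\theta)_+\le(h-\theta)_++1$. The induction hypothesis and $w(v)\ge1$ give (6).

*Case $h=2m$.* Assign each hole $v$ to a maximal clique of $C$ containing $\mathrm{Pa}(v)\cap C$. Let $K$ be a centroid of a clique tree of $C$, weighted by this assignment. Intervene on the vertices of $K$ in turn, skipping any that have become singletons. All intermediate components have at most $2m+\omega$ holes, so they belong to $\mathcal H$.

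Each final nonsingleton component lies in a connected component of $C-K$. It therefore has at most $m$ old holes and $\omega$ new ones. By induction and Lemma 4(3), $F(C)\le\rho\omega+(1+\delta)\mathrm{OPT}(C)$. Since $\rho\omega\le\delta(2m-\theta)$, this gives (6). ∎

**Proof of Theorem 1.** The minimax cost is additive over the chain components, so it suffices to treat one of them, $G$. Put $\delta=\varepsilon/3$ and $d=\lceil2\rho(3\log_2n+5)/\delta\rceil$. Run Algorithm 1 as long as some component has clique number at least $12d$. Then apply Lemma 7 to each remaining component.

To count the stages, use the potential $\sum_C(2\mu(C)-d)_+$, summed over the current components. Before a stage on $H$, its term is $2\mu(H)-d\ge d$. Afterward, the values $\mu(C_i)$ sum to at most $\mu(H)$, and each is at most $\mu(H)-d$. Whether none, one or several of the new terms are positive, the potential drops by at least $d$. So there are at most $2\mu(G)/d\le2\,\mathrm{OPT}(G)/d$ stages.

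By Lemma 6, the cost of the stages plus the total minimax cost of the remaining components is at most $(1+\delta)\mathrm{OPT}(G)$. The overall cost is at most $(1+\delta)^2\mathrm{OPT}(G)\le(1+\varepsilon)\mathrm{OPT}(G)$.

Lemma 7 is applied with $\omega=12d=O((\rho/\varepsilon)\log n)$, which gives the first time bound. The second is Lemma 7 itself. ∎

### B.4 Proof of Lemma 9

#### The graph

All costs are $1$ unless stated otherwise.

**Core.** The core is a clique $K=R\cup L_0\cup\dots\cup L_{11}$, a disjoint union with $|L_j|=4t$ and $|R|=c_1\ell$ for a large constant $c_1$. Define $\mathrm{next}(a)=L_{j+1\bmod12}$ for $a\in L_j$, and $\mathrm{next}(a)=L_0$ for $a\in R$.

Identify the certificates with subsets of $R$ of size $4\ell$, any two of which share fewer than $2\ell$ vertices. Such sets can be chosen greedily, because each choice excludes at most a fraction $\binom{4\ell}{2\ell}(4/c_1)^{2\ell}\le(16/c_1)^{2\ell}$ of the candidates. A set with at most $t=6\ell$ vertices in $R$ contains at most one certificate.

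**Gadgets.** There is a gadget $(S,a,b)$ for each $a\in K$, each $b\in\mathrm{next}(a)$, and each $S\subseteq K\setminus\{a,b\}$ of even size at most $2t-2$. It has four new vertices $z,q_1,q_2,q_3$, all adjacent to all of $S$. We add the path $b\,q_1q_2q_3$ and join the *hub* $z$ to $a,b,q_1,q_2,q_3$.

**Branches.** Each branch is a tree with two adjacent *centers* $x_0,x_1$ of cost $\lambda$. The leaves on side $\sigma$ are attached to $x_\sigma$ and have their given costs. Every vertex of the tree is adjacent to all of $K$.

**Tails.** There is a tail $(y,T)$ for each leaf $y$ and each $T\subseteq K$ of size $2t$ that contains no certificate accepted by $y$. It is a path $p_1\cdots p_{2^t}$ whose vertices are all adjacent to all of $T$. We also join $p_1$ to $y$.

The vertices can be added in the order described so that each new neighborhood is a clique. Hence $G$ is chordal, and this order defines a *default* orientation. The graph has $2^{O(\ell)}$ vertices. Set
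$$\Lambda=|K|+2\lambda M+3t.$$

By binary search, a unit-cost path on $2^j$ vertices has minimax cost $j$. The *fan* $\{z,b,q_1,q_2,q_3\}$ of a gadget has minimax cost at least $3$. Indeed, after an intervention on $z$ the adversary can leave a four-vertex path as a block, and after any other intervention it can leave a triangle.

#### Part 1: a safe side gives a cheap strategy

The connected components of $G-K$ are the gadgets, and the branches together with their tails. Call such a connected component *active* if it has an arc into $K$.

*The neighborhoods of active connected components are strictly nested.* To see this, take arcs $u\to k$ and $u'\to k'$ into $K$ from distinct connected components $U$ and $U'$. There are no v-structures, so $k\ne k'$; say $k\to k'$. The clique $\mathrm{Pa}(k')$ contains $u'$ and so avoids $U$. Since $u\notin\mathrm{Des}(k')$, Lemma 14 gives
$$N(U)\subseteq\mathrm{Pa}(k')\cap K\subseteq N(U')\setminus\{k'\}.$$
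Consequently, at most one branch is active. Also at most $t$ gadgets are active, since their neighborhoods have even sizes between $2$ and $2t$.

Call a tail $(y,T)$ *live* if $p_1\to y$. In that case $\mathrm{Pa}(y)\subseteq T\cup\{p_1\}$, so $y$ is the source of its tree and its branch is active. Thus at most one tail is live.

If $(y,T)$ is live, then every active gadget $U$ has $N(U)\subseteq T$. Indeed, an arc $u\to k$ from $U$ into $K$ forces $k\to y$. So $u\notin\mathrm{Des}(y)$, and Lemma 14 gives $N(U)\subseteq\mathrm{Pa}(y)$.

Let $\sigma$ be safe. The strategy has four steps.

*Step 1.* In each branch, intervene on $x_{1-\sigma}$. If it has an ordinary leaf as a parent, intervene on that leaf. Otherwise intervene on $x_\sigma$. This costs $2\lambda M$ in total and orients every tree. Call a leaf *pending* if it is the source of its tree and has not been intervened on. A pending leaf is special or lies on side $\sigma$.

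*Step 2.* Choose a certificate $I$ accepted by all pending leaves, and intervene on its vertices. If a pending leaf has an arc into $I$, intervene on it. There is at most one such leaf.

We now know whether a tail is live, and which one. For if $(y,T)$ is live and $y$ was pending, then $I\not\subseteq T$, so $y$ has an arc into $I$ and was intervened on.

*Step 3.* If $(y,T)$ is live, choose $j$ with $|L_j\cap T|\le2t/12=\ell$. Otherwise choose any $j$. Intervene on the vertices of $L_j,L_{j-1},\dots,L_{j-11}$ in this order, with indices modulo $12$, and then on those of $R\setminus I$. There is one exception: *skip* $a$ if an earlier intervention on $b$ revealed $q_1\to b$ in some gadget $(S,a,b)$.

All edges at a skipped vertex $a$ still become known. First, $q_1\to b$ forces $b\to a$. Next, $z\to a$, since $a\to z$ would force $z\to q_1$ and close a cycle. So $a$ points to every neighbor that is neither $z$ nor adjacent to $z$. Its remaining neighbors are $b$ and the vertices of $S$. If $a'\in S$ is also skipped, then $a'$ has the hub of another gadget as a parent. This forces $a'\to z$, and hence $a'\to a$. So after Step 3, every edge meeting $K$ is known.

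*Step 4.* A tail that is not live is oriented away from its leaf. A live tail is resolved with $t$ interventions. There are three cases for a gadget $(S,a,b)$.

- If it is inactive, then $a\to z$ and $b\to q_1$ determine all its internal edges.
- If it is active and $b\to q_1$, then $q_1\to q_2\to q_3$. Intervening on $z$ finishes it.
- If $q_1\to b$, call it *expensive*. Intervening on $z$ and $q_2$ finishes it.

Expensive gadgets have distinct vertices $a$, because each has $z\to a$. In an expensive gadget $b$ is never skipped, since its parent $q_1$ is not adjacent to any other hub. So $a$ is skipped unless it precedes $b$ in our order. Call the latter event a *mistake*. Each skip offsets the second intervention in an expensive gadget. Hence the core and the gadgets together cost at most $|K|+t+\#\text{mistakes}$.

If no tail is live, there are at most $t$ mistakes. The total cost is then at most $2\lambda M+1+|K|+2t=\Lambda-t+1$.

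If $(y,T)$ is live, a mistake requires $a\in I$ or $a\in L_j\cap T$. So there are at most $5\ell$ mistakes, and the total cost is at most
$$2\lambda M+1+(|K|+t+5\ell)+t=\Lambda-\ell+1.$$

#### Part 2: the adversary

The adversary maintains a set $S\subseteq K$, initially empty, and a list of activated gadgets. It answers as follows.

- **A vertex $a\in K\setminus S$.** Choose $b\in\mathrm{next}(a)\setminus S$ so that none of the four new vertices of gadget $(S,a,b)$ has been intervened on. Activate this gadget and answer $\mathrm{Pa}(a)=S\cup\{b,z\}$. Then add $a$ and $b$ to $S$.
- **A vertex in the fan of an activated gadget $(S_0,a,b)$.** The fan is a block with parents $S_0$. Inside it, follow a strategy that forces three interventions.
- **The first center $x_\tau$ intervened on in a branch.** Answer $K\cup\{x_{1-\tau}\}$. The branch is now *opened*, and it *exposes* side $1-\tau$.
- **The second center.** *Select* an unintervened leaf $y$ on the exposed side, and answer $K\cup\{y\}$. Unless specified below, select any such leaf that is ordinary.
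- **Any other vertex.** Call this intervention *stray*. A selected leaf has parent set $K$. Any other leaf has $K$ and its center as parents. Vertices of tails and of unactivated gadgets have their default parents.

Let $\xi$ be the total cost of the stray interventions. The adversary *stops* this process as soon as $|S|+\xi\ge2t$. At that time $|S|\le2t$ and $\xi<3t$.

The required choices exist. Before the stop, fewer than $2t$ candidates for $b$ are excluded, and fewer than $3t/\lambda$ leaves have been intervened on.

At every moment, the answers agree with the following topological order. List the activated gadgets in order of activation, each as its fan followed by its vertex $a$. Next list $K\setminus S$. Then list each branch tree outward from a source consistent with the answers. Finally list all other vertices in default order. The earlier neighbors of each vertex form a clique, so this is an orientation. The set $K\setminus S$ is an unintervened block with at least two vertices, so the search cannot finish before the stop.

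At the stop, pad $S$ with vertices outside $R$ to a set $T\subseteq K$ of size $2t$. Only the vertices $a$ can lie in $R$, so $T$ contains at most one certificate. Call a leaf *available* if neither it nor any vertex of its tails has been intervened on, and the answers allow it to be the source of its tree.

**Claim.** *If some available leaf $y$ accepts no certificate contained in $T$, then the adversary can force total cost at least $\Lambda-4$.*

*Proof.* The tail $(y,T)$ exists. In the order above, replace $K\setminus S$ by
$$T\setminus S,\qquad\text{the tail }(y,T),\qquad y,\qquad K\setminus T,$$
and root the tree of $y$ at $y$. Earlier neighborhoods are still cliques. No answer changes, because an intervened center adjacent to $y$ was already given the parents $K\cup\{y\}$.

We add up the cost already paid and the further cost forced by Lemma 4(3).

- Each activated gadget costs $1$ for $a$ and at least $3$ for its fan. This gives $2|S|$.
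- The blocks $T\setminus S$ and $K\setminus T$ cost at least $|K|-|S|-2$.
- The tail is a block and costs $t$.
- Stray interventions cost $\xi$.
- Each of the other $M-1$ branches costs at least $2\lambda$ beyond its stray interventions. This is clear if both centers were intervened on. If one was, the other center and an unintervened leaf on its side can be made a block. If neither was, the two centers and an unintervened leaf on each side can be made a block that is a four-vertex path.

The sum is at least $|K|+2\lambda M+t+(|S|+\xi)-4\ge\Lambda-4$. ∎

Now run an algorithm with worst-case cost below $\Lambda-4$ against this adversary.

It must open $6t/\lambda$ branches before the stop. Otherwise, since $M\ge9t/\lambda$, some branch is unopened at the stop and has had no stray intervention on its leaves or tails. Ordinary leaves on both its sides are then available, and no certificate is accepted by ordinary leaves on both sides. The Claim gives a contradiction.

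Pause the run when $6t/\lambda$ branches have been opened, and call them *early*. Output a side $\sigma$ exposed by at least half of them.

Suppose that $\sigma$ is blocked. Discard the early branches and designate leaves as in Definition 8. Continue the run until the stop. In the branches that are not early, select the designated leaf on the exposed side whenever it is still unintervened. This continuation is used only in the analysis. There are two cases at the stop.

- *$T$ contains a certificate of type $\sigma$.* In at least $3t$ branches, both designated leaves reject it and have cost $1$. Tail vertices also have cost $1$, and $\xi<3t$. So in one of these branches, the designated leaves and their tails are untouched. One of those leaves is available.
- *$T$ contains no certificate of type $\sigma$.* At least $3t/\lambda$ early branches expose $\sigma$, so one of them has had no stray intervention. It has an available ordinary leaf on side $\sigma$, which accepts no certificate in $T$.

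In both cases the Claim gives a contradiction. So $\sigma$ is not blocked, which completes the proof of Lemma 9. ∎

### B.5 The two reductions

In each reduction we map a pair of 3-CNF formulas $\phi_0,\phi_1$ to a selection instance such that
$$\phi_\sigma\text{ unsatisfiable}\ \Rightarrow\ \sigma\text{ safe},\qquad\phi_\sigma\text{ satisfiable}\ \Rightarrow\ \sigma\text{ blocked}.\tag{7}$$

We first explain why this suffices. Since $\Lambda=O(\ell)$, there is a constant $\varepsilon>0$ with $(1+\varepsilon)^2(\Lambda-\ell+1)<\Lambda-4$ for all large $\ell$. Suppose we have a $(1+\varepsilon)$-approximate search algorithm. If exactly one of $\phi_0,\phi_1$ is satisfiable, Lemma 9 uses one run of it to identify the unsatisfiable one.

To decide a formula, fix its variables one at a time. Let $\phi_0$ and $\phi_1$ be the current formula with a unit clause added for each value of the next variable. Discard the one that is identified, or either one if the run gives no output. This preserves satisfiability, so it remains only to test the final assignment.

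For estimation, take $\phi_0=\phi_1$. By Lemma 9, $\mathrm{OPT}\le\Lambda-\ell+1$ if the formula is unsatisfiable, and $\mathrm{OPT}\ge\Lambda-4$ if it is satisfiable.

**Proof of Theorem 2.** Let the formulas have $N$ variables. Put $\ell=\lceil\sqrt N\rceil$ and arrange the variables in an $\ell\times\ell$ array. Take $\lambda=1$, so that all costs are $1$.

The greedy Gilbert–Varshamov construction gives, in time $2^{O(\ell)}$, a code $E:\{0,1\}^\ell\to\{0,1\}^M$ with $M=O(\ell)$ and minimum distance at least $18t$. We decode a word to the message of a nearest codeword, breaking ties in a fixed way.

Use $M$ branches. On each side of each branch, put one ordinary leaf for every $\gamma\in\{0,1\}^\ell$. There are no special leaves.

A certificate of type $\sigma$ consists of a clause of $\phi_\sigma$, together with a word $\beta_i\in\{0,1\}^M$ for each of the at most three rows $i$ containing its variables. We require that the decoded rows falsify the clause. A leaf $\gamma$ in branch $j$ accepts this certificate if it is on side $\sigma$ and $\gamma_i=(\beta_i)_j$ for each of these rows. There are $O(N^3)2^{3M}=2^{O(\ell)}$ certificates.

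Suppose $\phi_\sigma$ is unsatisfiable. Write the chosen leaves as the columns of an $\ell\times M$ matrix, filling any missing columns arbitrarily. Decoding its rows gives an assignment, which falsifies some clause. This clause and the corresponding rows form a certificate accepted by all the chosen leaves. So $\sigma$ is safe.

Suppose $\phi_\sigma$ has a satisfying assignment with rows $\alpha_1,\dots,\alpha_\ell$. On both sides of branch $j$, designate the leaf $(E(\alpha_1)_j,\dots,E(\alpha_\ell)_j)$. Every certificate of type $\sigma$ has a word $\beta_i$ that does not decode to $\alpha_i$. This word differs from $E(\alpha_i)$ in at least $9t$ positions. At least $3t$ of them remain after $6t$ branches are discarded. So $\sigma$ is blocked.

This proves (7). The graph has $n=2^{O(\sqrt N)}$ vertices. An algorithm running in time $n^{o(\log n)}$ would therefore decide 3-SAT in time $2^{o(N)}$, contradicting ETH. ∎

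**Proof of Theorem 3.** Pad both formulas to the same length $N$ and apply Fact 13, obtaining set systems with parameters $k_0$ and $k_1$. Replace system $\sigma$ by $k_{1-\sigma}$ disjoint copies of itself. Both systems now have parameter $k=k_0k_1$, with the same gap. Put
$$\ell=\lfloor(c_0\log_2N)/54\rfloor,\qquad\lambda=1/k,\qquad M=9tk\le c_0k\log_2N.$$

The certificates of type $\sigma$ are the elements of the universe of system $\sigma$. Each side $\sigma$ has $3tk$ ordinary leaves, which accept exactly the certificates of type $\sigma$. Each side also has one special leaf for every set of either system, which rejects exactly the elements of that set. We have $\lambda M=O(\ell)$, and there are $N^{O(1)}=2^{O(\ell)}$ leaves and certificates.

If $\phi_\sigma$ is unsatisfiable, any $M$ sets leave some element of system $\sigma$ uncovered. So $\sigma$ is safe.

If $\phi_\sigma$ is satisfiable, fix a cover by $k$ sets. After $6tk$ branches are discarded, $3tk$ remain. Designate each set of the cover on both sides of $3t$ of them. This shows that $\sigma$ is blocked.

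This proves (7). The graph has polynomial size and its costs lie in $\{1/k,1\}$. So a polynomial-time or quasi-polynomial-time $(1+\varepsilon)$-approximate search algorithm would decide 3-SAT in polynomial or quasi-polynomial time, respectively. ∎
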